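# The Metric Uncapacitated Multiple Allocation Hub Location Problem: Exact Integrality Gap for Mild Discounts and a Separation from Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case quality of linear relaxations and polynomial algorithms for the uncapacitated multiple allocation hub location problem (UHL) with metric distances and inter-hub discount factor $\alpha\in[0,1]$. Let $\gamma^*=1.463\ldots$ be the approximation threshold of metric uncapacitated facility location (UFL). For $\alpha\ge1/\gamma^*=0.683\ldots$ the facet-based formulation of Hamacher, Labbé, Nickel and Sonneborn has integrality gap exactly $\gamma^*$. In this range a randomized algorithm attains $\gamma^*+\varepsilon$, and every factor below $\gamma^*$ is NP-hard. For $0<\alpha<2/\gamma^*-1=0.367\ldots$ both the gap and the hardness factor are strictly larger than $\gamma^*$, so hub location is harder to approximate than facility location unless P = NP. For every $\alpha$ we obtain gap and ratio below $1.679$; the best earlier ratio we know of is $2.173$. The upper bounds follow from a rounding theorem that controls all Lipschitz cost functions at once. The exact values for $0<\alpha<1/\gamma^*$ remain open.

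**Keywords:** integer programming, hub location, facility location, integrality gap, randomized rounding, hardness of approximation.

## 1 Introduction

In the Uncapacitated Hub Location Problem (UHL) with multiple allocation, hubs are opened at fixed costs, and each commodity travels from its origin to its destination through one or two open hubs. In the standard metric model, travel is charged by distance, and the leg between the hubs is multiplied by a discount factor $\alpha$. The sum of fixed and travel costs is minimized.

Path formulations of UHL go back to [Campbell, 1994] and [Skorin-Kapov et al., 1996]. [Hamacher et al., 2000] lifted facets of the Uncapacitated Facility Location Problem (UFL) to UHL and obtained the formulation FACET-UHL. Its relaxation solved 19 of their 20 test instances and left a gap of 0.22% on the last one. Further polyhedral and computational work includes [Marín et al., 2006] and [Contreras et al., 2011]. These results raise two questions. How strong is the formulation on all metric instances? And does the second hub make the problem harder than facility location?

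For metric UFL the worst case is now known. Let $\gamma^*=1.463\ldots$ solve $\gamma=1+2e^{-\gamma}$. The lower bound $\gamma^*$ of [Guha and Khuller, 1999] was approached by the factor 1.488 of [Li, 2013] and recently matched ([OpenAI, 2026], [Hajiaghayi et al., 2026]). For hub location, constant factors were given by [Benedito and Pedrosa, 2019] and by [Jost, 2023], who reaches 2.173 for UHL using a reduction to UFL. We know of no earlier tight bound for any $0<\alpha<1$, and of no lower bound above $\gamma^*$.

We show that the answers depend on the discount. For $\alpha\ge1/\gamma^*$, metric UHL has the same integrality gap and approximation threshold as UFL. For $0<\alpha<2/\gamma^*-1$, both are strictly larger. They always stay below 1.679.

A guarantee for UFL multiplies the whole connection cost by a constant. Our upper bounds need an error that depends only on how far the fractional hubs of a commodity are from each other, and Theorem 3.1 provides this. Its proof borrows two ideas. A potential that combines surviving assignments with a backup, and discards unprofitable assignments, is due to [Byrka et al., 2026]. Updates that taper with distance are due to [OpenAI, 2026]; see also [Hajiaghayi et al., 2026]. Our process and potential differ from theirs, and we do not use their comparison inequality. In exchange, opening costs grow by a factor of at least $\sqrt2$, which is harmless because $\sqrt2<\gamma^*$.

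Section 2 gives the formulations and states the results. Section 3 proves the rounding theorem, and Section 4 applies it to UHL. The lower bounds are proved in Section 5, and Section 6 describes what is left open.

## 2 Formulations of metric UHL

An instance consists of a finite metric space with distance $d$, a set $\mathcal H$ of $n$ potential hubs in it with fixed costs $F_j\ge0$, and a nonempty set $\mathcal K$ of commodities. Commodity $k$ has origin $o_k$, destination $t_k$ and demand $W_k\ge0$. Routing it via $i$ and $j$, where $i=j$ is allowed, costs

$$C_{ijk}=W_k\big(d(o_k,i)+\alpha\,d(i,j)+d(j,t_k)\big).$$

A nonempty set $S\subseteq\mathcal H$ costs $\sum_{j\in S}F_j+\sum_k\min_{i,j\in S}C_{ijk}$. We write OPT for the minimum cost and LP for the value of the classical relaxation

$$
\begin{aligned}
\min\quad&\sum_{i,j,k}C_{ijk}X_{ijk}+\sum_jF_jY_j\\
\text{s.t.}\quad&\sum_{i,j}X_{ijk}=1&&\text{for all }k,&&(1)\\
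&\sum_iX_{jik}\le Y_j,\quad\sum_iX_{ijk}\le Y_j&&\text{for all }j,k,&&(2)\\
&X\ge0,\quad0\le Y\le1.&&&&(3)
\end{aligned}
$$

Up to merging $X_{ijk}$ with $X_{jik}$, the formulation FACET-UHL replaces (2) by

$$\sum_iX_{ijk}+\sum_{i\ne j}X_{jik}\le Y_j\qquad\text{for all }j,k.\tag4$$

Its relaxation has a value $\mathrm{LP}_F$ with $\mathrm{LP}\le\mathrm{LP}_F\le\mathrm{OPT}$. The *integrality gap* $G(\alpha)$ is the supremum of $\mathrm{OPT}/\mathrm{LP}_F$ over all metric instances with discount factor $\alpha$ and $\mathrm{LP}_F>0$.

Define $\underline\gamma(\alpha)$ and $\overline\gamma(\alpha)$, respectively, as the solutions of

$$\gamma=\frac{1+\alpha+2(1-\alpha)e^{-\gamma}}{1+\alpha^2},\tag5$$

$$\gamma=\max\Big\{\beta,\ \frac{\beta}{1-\alpha+\beta\alpha^2}\Big\},\qquad\text{where }\beta=1+2e^{-\gamma}.\tag6$$

Both right-hand sides are nonincreasing in $\gamma$, so the solutions are unique. Clearly $\overline\gamma(\alpha)\ge\gamma^*$. In statements about algorithms and hardness, $\alpha$ and the input are rational.

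**Theorem 2.1** *Let $\alpha\in[0,1]$.*

*(a) Every metric instance satisfies $\mathrm{OPT}\le\overline\gamma(\alpha)\,\mathrm{LP}$. For every $\varepsilon>0$, a randomized polynomial algorithm finds a solution of cost at most $(\overline\gamma(\alpha)+\varepsilon)\,\mathrm{LP}$ with probability at least $2/3$.*

*(b) We have $G(\alpha)\ge\max\{\gamma^*,\underline\gamma(\alpha)\}$. It is NP-hard to approximate metric UHL with discount factor $\alpha$ within any constant below this maximum.*

**Corollary 2.2**

1. *If $\alpha\ge1/\gamma^*$, then $G(\alpha)=\gamma^*$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is also the infimum of the ratios of randomized polynomial algorithms.*
2. *If $0<\alpha<2/\gamma^*-1$, then $\underline\gamma(\alpha)>\gamma^*$. For example, $\underline\gamma(0.18)>1.498$.*
3. *For all $\alpha\in[0,1]$ we have $\overline\gamma(\alpha)<1.679$.*

**Proof:** At $\gamma=\gamma^*$ we have $\beta=\gamma^*$, and the maximum in (6) equals $\beta$ if $\alpha\beta\ge1$. With Theorem 2.1 this gives the first claim. At $\gamma=\gamma^*$ the right-hand side of (5) exceeds $\gamma^*$ exactly when $\alpha(2-\gamma^*-\alpha\gamma^*)>0$. The example follows by substitution. Finally, the right-hand side of (6) is at most $4\beta^2/(4\beta-1)$, which is below $1.6789$ at $\gamma=1.679$. □

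Table 1 lists the bounds for the discount factors tested in [Hamacher et al., 2000].

| $\alpha$ | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|---|
| lower bound | 1.497 | $\gamma^*$ | $\gamma^*$ | $\gamma^*$ | $\gamma^*$ |
| upper bound | 1.628 | 1.677 | 1.559 | $\gamma^*$ | $\gamma^*$ |

Table 1: Bounds on the integrality gap and on the approximation threshold

## 3 Rounding the hub variables

A function $f:\mathcal H\to\mathbb R$ is *$c$-Lipschitz* if $|f(i)-f(h)|\le c\,d(i,h)$ for all $i,h$. We write $f(S)=\min_{h\in S}f(h)$.

**Theorem 3.1** *Let $y\in[0,1]^{\mathcal H}$ with $\sum_hy_h\ge1$, and let $\gamma\ge\sqrt2$. There is a random nonempty set $S\subseteq\mathcal H$ with $\Pr[h\in S]\le\gamma y_h$ for all $h$, such that*

$$\mathbb E f(S)\le\sum_ix_if(i)+e^{-\gamma}\sum_{i,h}x_ix_h\,d(i,h)\tag7$$

*for every probability vector $x\le y$ and every 1-Lipschitz function $f$.*

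For $f=d(o,\cdot)$ the right-hand side is at most $(1+2e^{-\gamma})\sum_ix_if(i)$, which is the known guarantee for UFL. We will need (7) for other functions.

For $z\in[0,\sqrt2]$ put

$$\psi(z)=e^{-z}\Big(1-\frac{z^2}2\Big),\qquad\chi(z)=e^{-z}\frac{z^2}2,\qquad g(z)=1+z-\frac{z^2}2,\qquad m(z)=\frac1{g(z)}.$$

Then $g\ge1$, $\psi+\chi=e^{-z}$, $\psi'=-e^{-z}g$ and $\psi''=e^{-z}(2z-z^2/2)\ge0$. So $\psi$ is convex and decreases from 1 to 0.

**Lemma 3.2** *Let $0<z\le\sqrt2$, $\delta\in[0,1]$, $z'=(1-\delta)z$ and $\Delta=\psi(z')-\psi(z)$. Then:*

*(i) $e^{-z'}-e^{-z}\le\delta(\Delta+ze^{-z})$.*

*(ii) $(1-\delta)\Delta\le\delta ze^{-z}g(z)$.*

*(iii) Let $R\ge0$, $D\in\mathbb R$ and $\ell(t)=\psi(t)D+\chi(t)R$. If $\ell(z)\le D$, then $\ell(z')-\ell(z)\le\delta(D-\ell(z))$.*

**Proof:** (i) Put $q=\delta z$. Comparing power series gives $e^q-1-q\le\frac q2(e^q-1)\le\delta(e^q-1)$. Multiply by $e^{-z}$ and use $\Delta\ge e^{-z}(e^q-1)$, which holds because $g\ge1$.

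(ii) The second derivative of $t\psi(t)$ is $e^{-t}(-2-2t+3t^2-t^3/2)$. The cubic is convex on $[0,\sqrt2]$, and its values $-2$ and $4-3\sqrt2$ at the endpoints are negative. Hence $t\psi(t)$ is concave. Its tangent at $z$ gives $z'\Delta\le(z-z')\,z\,|\psi'(z)|$, which is (ii).

(iii) The left side minus the right side is affine in $D$. Its slope $\Delta-\delta(1-\psi(z))$ is nonpositive because $\psi$ is convex. It therefore suffices to treat the smallest admissible value $D=R\chi(z)/(1-\psi(z))$, for which the claim reads $\ell(z')\le D$.

This is an equality for $z'=0$. For $z'>0$ it follows once we know that $(1-\psi(t))/\chi(t)=1+2(e^t-1)/t^2$ is nonincreasing on $(0,\sqrt2]$. The derivative has the sign of $2-(2-t)e^t$. The function $(2-t)e^t$ is concave, equals 2 at $0$, and exceeds 2 at $\sqrt2$, so this sign is negative. □

**The process.** Discard the hubs with $y_h=0$. Add a dummy point $*$ with $y_*=1$ at distance $4\operatorname{diam}(\mathcal H)+1$ from all hubs. Each hub $i$ has a *budget* $z_i$, initially $\sqrt2$. It is *active* until its budget reaches 0, where the budget then stays. The dummy is always active.

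At any moment, each active hub $i$ places a *stake* $\delta_{ih}\in[0,1]$ on every active point $h$, such that

$$\sum_{h\text{ active}}y_h\delta_{ih}=m(z_i).\tag8$$

If $y_i\ge m(z_i)$, we set $\rho_i=0$, $\delta_{ii}=m(z_i)/y_i$, and all other stakes of $i$ to 0. Otherwise we set

$$\delta_{ih}=\big(1-d(i,h)/\rho_i\big)_+$$

with the radius $\rho_i>0$ that satisfies (8). This radius exists by continuity, since $y_*=1\ge m(z_i)$. It resembles the radii of [Mettu and Plaxton, 2003]. In both cases,

$$\delta_{ih}>0\quad\Longrightarrow\quad d(i,h)=(1-\delta_{ih})\rho_i.\tag9$$

Every point $h$ has an independent Poisson clock of rate $y_h$. Starting from $S=\emptyset$, the process follows two rules.

- Between rings, each active budget obeys $\dot z_i=z_im(z_i)-1$.
- When an active point $h$ rings, every active budget $z_i$ is multiplied by $1-\delta_{ih}$. If $h\ne*$, then $h$ is added to $S$.

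Rings of inactive hubs are ignored, and the process stops when no hub is active. Since $zm(z)\le1$ on $[0,\sqrt2]$, budgets never increase. Between rings, an active budget satisfies

$$\frac d{dt}\psi(z_i)=\psi(z_i),\qquad\frac d{dt}e^{-z_i}=e^{-z_i}\big(1-z_im(z_i)\big).\tag{10}$$

**Lemma 3.3** *The process stops almost surely, after expected time at most $\sqrt2\,n$. The final set $S$ is nonempty and satisfies $\Pr[h\in S]\le\sqrt2\,y_h$.*

**Proof:** Let $\tau_i$ be the time at which $i$ becomes inactive. By (8), rings decrease $z_i$ at expected rate $z_im(z_i)$. Hence $z_i(t)+\min\{t,\tau_i\}$ is a martingale, and $\mathbb E\tau_i\le\sqrt2$. The expected number of rings of $i$ while it is active is $y_i\mathbb E\tau_i\le\sqrt2\,y_i$.

In the initial state $\dot z_i=0$. Also $\delta_{i*}=0$, because a radius that reaches the dummy would make the left side of (8) at least $3/4>m(\sqrt2)$. So nothing changes until a hub rings, and this hub enters $S$. □

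**Lemma 3.4** *The final set $S$ satisfies (7) with $\gamma=\sqrt2$.*

**Proof:** Fix $x$ and $f$. Let $b=f(S)$ for the current set $S$, with $b=\max f$ while $S$ is empty. Define

$$R_i=\sum_hx_hd(i,h),\qquad D_i=b-f(i),\qquad\ell_i=\psi(z_i)D_i+\chi(z_i)R_i,$$

$$\Phi=\sum_ix_i\min\{b,\ f(i)+\ell_i\}.$$

Initially $\ell_i=e^{-\sqrt2}R_i$, so $\Phi$ is at most the right-hand side of (7). At the end $\ell_i=D_i$, so $\Phi=f(S)$. The potential is bounded and is Lipschitz in time between rings, and the total ring rate is finite. It is therefore enough to show that its expected rate of change, the *drift*, is nonpositive in every state.

*Reduction to one hub.* Let $T=\{i:\ell_i<D_i\}$ and $\omega=1-\sum_{i\in T}x_i$. All hubs in $T$ are active. For $i\notin T$ the minimum in $\Phi$ equals $b$, which never increases, so these terms contribute at most 0.

For $h\in T$, split the ring rate $y_h$ into $x_h$ and $y'_h=y_h-x_h$. For the other active points put $y'_h=y_h$. After a ring of $h\in T$ the potential is at most $f(h)$. Since $\Phi=\omega b+\sum_{i\in T}x_i(f(i)+\ell_i)$, the rates $x_h$ contribute at most

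$$\sum_{h\in T}x_h\big(f(h)-\Phi\big)=-\sum_{i\in T}x_i\big(\ell_i+\omega(D_i-\ell_i)\big).$$

It remains to show, for each $i\in T$, that the passage of time and the rates $y'_h$ together increase $\ell_i$ at rate at most $\ell_i+\omega(D_i-\ell_i)$.

Fix $i\in T$ and drop its index. Write $m=m(z)$, $g=g(z)$ and $c=ze^{-z}$. We have $\ell=e^{-z}R+\psi(z)(D-R)$, so by (10) time contributes $\ell-cmR$. Let $I_h$ be the change of $\ell$ at a ring of $h$. We must prove

$$\sum_{h\text{ active}}y'_hI_h\le cmR+\omega(D-\ell).\tag{11}$$

*One ring.* We claim that

$$I_h\le\delta_{ih}\min\{P,\ D-\ell\},\qquad\text{where }P=c\big(R+g\,(\rho-R)_+\big).\tag{12}$$

Put $\delta=\delta_{ih}$ and $r=d(i,h)$. If $\delta=0$, then only $b$ can change, and $I_h\le0$. Let $\delta>0$, and use $z'$ and $\Delta$ as in Lemma 3.2.

After the ring, $b-f(i)\le\min\{D,r\}$. For a hub $h$ this is the Lipschitz property, and for the dummy it holds because $D\le\operatorname{diam}(\mathcal H)\le r$. The new value of $\ell$ is thus at most $\psi(z')\min\{D,r\}+\chi(z')R$. Lemma 3.2(iii) gives $I_h\le\delta(D-\ell)$.

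For the other bound, use $\psi(z')\min\{D,r\}\le\psi(z)D+\Delta r$. By (9) and Lemma 3.2(i) and (ii),

$$
\begin{aligned}
I_h&\le\Delta\big((1-\delta)\rho-R\big)+R\big(e^{-z'}-e^{-z}\big)\\
&\le(1-\delta)\Delta(\rho-R)+\delta cR\ \le\ \delta P.
\end{aligned}
$$

*All rings.* Put $a=\omega+\sum_{h\in T}x_h\delta_{ih}$. By (8), $\sum_hy'_h\delta_{ih}=(m-a)+\omega$.

Case (a): $a\ge m$. Then this sum is at most $\omega$, and (12) gives (11).

Case (b): $a<m$. By (12), the left side of (11) is at most $(m-a)P+\omega(D-\ell)$. So we need $(m-a)P\le cmR$. This is clear if $\rho\le R$. If $\rho>R$, then

$$0<1-a=\sum_{h\in T}x_h(1-\delta_{ih})\le\sum_{h\in T}x_h\frac{d(i,h)}\rho\le\frac R\rho,$$

and hence $\rho-R\le Ra/(1-a)$. Since $g(m-a)=1-ga\le1-a$, we get

$$(m-a)P\le cR\Big(m-a+a\,\frac{g(m-a)}{1-a}\Big)\le cmR.\qquad\square$$

**Proof of Theorem 3.1:** Run the process. Then run fresh clocks of rates $y_h$ for time $\sigma=\gamma-\sqrt2$, and add every hub that rings. By Lemma 3.3, hub $h$ is opened with probability at most $\gamma y_h$.

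Thin the fresh clocks to rates $x_h$. With probability $1-e^{-\sigma}$ one of them rings, and the first to ring has distribution $x$. Otherwise we use the set produced by the process, which is independent of the fresh clocks. The error term of Lemma 3.4 is therefore multiplied by $e^{-\sigma}$, which gives (7). □

**Proposition 3.5** *For fixed $\gamma$ and rational data, $S$ can be sampled within total variation distance $\eta$ in time polynomial in the input size and $1/\eta$.*

**Proof:** By Lemma 3.3 and Markov's inequality, the duration and the number of rings are polynomially bounded, except with probability $\eta/2$. Between rings, $\psi(z_i)$ is multiplied by $e^t$ and capped at 1, and both $\psi$ and its inverse are Lipschitz. For a given active set, the stakes are found by solving the equation (8), which is piecewise linear in $1/\rho_i$. Each stake is nondecreasing in $m(z_i)$, so by (8) it is Lipschitz in $m(z_i)$ with constant $1/\min_hy_h$.

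As long as the exact and the computed process have the same active set at every ring, rounding errors thus grow by a factor of at most $2^{\mathrm{poly}}$. Polynomially many bits keep the errors in budgets and deactivation times exponentially small. The active sets can first differ only at a ring that falls between an exact and a computed deactivation time. This has exponentially small probability. The fresh clocks amount to independent coin tosses. □

## 4 Upper bounds for UHL

Let $(X,Y)$ satisfy (1)–(3), and let $S$ be given by Theorem 3.1 with $y=Y$. Put $\beta=1+2e^{-\gamma}$.

Fix a commodity $k$ and scale its demand to 1. Write $a(i)=d(o_k,i)$ and $b(i)=d(i,t_k)$. Its fractional cost is $s+\alpha L$, where

$$s=\sum_{i,j}X_{ijk}\big(a(i)+b(j)\big),\qquad L=\sum_{i,j}X_{ijk}\,d(i,j).$$

Let $c_k(S)$ be the cost of its cheapest route through $S$.

**Lemma 4.1** $\quad\mathbb E\,c_k(S)\le\min\{\beta s+L,\ (1+\alpha)\beta s+\alpha L\}.$

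**Proof:** Let $\mu_i=\sum_jX_{ijk}$ and $\nu_j=\sum_iX_{ijk}$. By (1) and (2), these are probability vectors bounded by $Y$. Let $R_\mu$ and $R_\nu$ be the double sums in (7) for $x=\mu$ and $x=\nu$. The triangle inequalities through $o_k$ and through $t_k$ give

$$R_\mu+R_\nu\le2\sum_i\mu_ia(i)+2\sum_j\nu_jb(j)=2s.$$

The cost $H=a+b$ of a route through one hub is 2-Lipschitz. Both $H(i)$ and $H(j)$ are at most $a(i)+d(i,j)+b(j)$. Hence the means of $H$ under $\mu$ and under $\nu$ are at most $s+L$.

*One hub.* We have $c_k(S)\le H(S)$. Apply (7) to $H/2$, once with $\mu$ and once with $\nu$, and add the results:

$$\mathbb E\,c_k(S)\le s+L+e^{-\gamma}(R_\mu+R_\nu)\le\beta s+L.$$

*Two hubs.* As in [Jost, 2023], we select each hub by a cost that involves both ends of the commodity. Since $d(i,j)\le(H(i)+H(j))/2$, we have $c_k(S)\le f_1(S)+f_2(S)$ for $f_1=a+\alpha H/2$ and $f_2=b+\alpha H/2$. Both functions are $(1+\alpha)$-Lipschitz. Apply (7), suitably scaled, to $f_1$ with $\mu$ and to $f_2$ with $\nu$:

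$$\mathbb E\,c_k(S)\le s+\alpha(s+L)+(1+\alpha)e^{-\gamma}\cdot2s=(1+\alpha)\beta s+\alpha L.\qquad\square$$

The first bound shows what Theorem 3.1 adds. Treating $H/2$ as an ordinary UFL client would give $\beta(s+L)$, which exceeds $\beta(s+\alpha L)$ whenever $\alpha<1$ and $L>0$.

**Proof of Theorem 2.1(a):** Take an optimal $(X,Y)$ and $\gamma=\overline\gamma(\alpha)\ge\gamma^*>\sqrt2$.

If $\alpha\beta\ge1$, the first bound of Lemma 4.1 is at most $\beta(s+\alpha L)$. Otherwise give weight $w=(1-\alpha\beta)/(1-\alpha+\beta\alpha^2)\in[0,1]$ to the second bound and weight $1-w$ to the first. This yields

$$\mathbb E\,c_k(S)\le\beta(1+w\alpha)s+\big(1-w(1-\alpha)\big)L=\frac{\beta\,(s+\alpha L)}{1-\alpha+\beta\alpha^2}.$$

By (6), the expected routing cost is in both cases at most $\gamma$ times its fractional value. The same holds for the fixed costs by Theorem 3.1. Thus the expected cost of $S$ is at most $\gamma\,\mathrm{LP}$.

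By Markov's inequality, $S$ costs at most $(\gamma+\varepsilon)\mathrm{LP}$ with probability at least $\varepsilon/(\gamma+\varepsilon)$. Apply Proposition 3.5 with $\eta$ equal to half this number, and return the best of $O(1/\varepsilon)$ samples. □

## 5 Lower bounds for UHL

Metric UFL has integrality gap $\gamma^*$ and is NP-hard to approximate within any smaller constant ([Guha and Khuller, 1999]; see [Vygen, 2005] for NP-hardness and [Hajiaghayi et al., 2026] for the gap). It is the special case $o_k=t_k$, $W_k=1/2$ of UHL, since a second hub is then useless. A fractional UFL solution becomes a solution of (1), (3) and (4) of the same cost by using only the variables $X_{iik}$. This proves the bound $\gamma^*$ in Theorem 2.1(b).

For the bound $\underline\gamma(\alpha)$ we combine two obstacles. A set system makes it hard to open hubs near most origins and destinations, as for UFL. A labeling problem makes it hard to open both ends of a short inter-hub link. The use of labeling problems for covering with pairs is standard (see e.g. [Kortsarz, 2001]).

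A *game* consists of a biregular bipartite graph $(V_1,V_2,E)$, a label set $\Sigma$, and maps $\pi_{vw}:\Sigma\to\Sigma$ for the edges $vw$ with $v\in V_1$ and $w\in V_2$. Its *value* is the maximum, over labelings $\sigma$, of the fraction of edges with $\pi_{vw}(\sigma_v)=\sigma_w$.

**Theorem 5.1** ([Arora et al., 1998], [Raz, 1998]; regular form as in [Feige, 1998]) *For every $\eta>0$ there is a polynomial reduction from SAT to games whose degrees and label sets are bounded in terms of $\eta$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\eta$.*

Suppose that a game has value at most $\eta$. Give each vertex $v$ a list $\Lambda_v\subseteq\Sigma$, and let $n_1,n_2$ be the average list sizes on the two sides. For every $M\ge1$,

$$\Pr_{vw\in E}\big[\pi_{vw}(\Lambda_v)\cap\Lambda_w\ne\emptyset\big]\le\frac{n_1+n_2}M+M^2\eta.\tag{13}$$

The first term bounds the fraction of edges with a list longer than $M$. Every other edge counted on the left is satisfied with probability at least $M^{-2}$ when labels are drawn at random from the lists.

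A *system* $(U,\mathcal C,p)$ is an indexed family $\mathcal C$ of nonempty subsets of $U$, together with an integer $1\le p\le|\mathcal C|$. It is *$B$-bounded* if all degrees in its incidence graph are at most $B$. It is *$\varepsilon$-resistant* if, for every real $x\ge0$, any choice of at most $xp$ sets leaves a fraction of at least $e^{-x}-\varepsilon$ of $U$ uncovered.

The next lemma is a version of the reduction of [Feige, 1998]. We include the proof because we need the degree bound.

**Lemma 5.2** *For every $\varepsilon\in(0,1)$ there are a constant $B$ and a polynomial reduction from SAT to $B$-bounded systems. Satisfiable formulas give systems with a cover by $p$ sets, and unsatisfiable formulas give $\varepsilon$-resistant systems.*

**Proof:** Take a game from Theorem 5.1 and an integer $r\ge2$. The sets are the pairs $(v,\sigma)\in V_1\times\Sigma$, and $p=|V_1|$. The elements are the tuples $(w,v_1,\dots,v_r,\xi)$, where $v_1,\dots,v_r$ are neighbors of $w\in V_2$, possibly repeated, and $\xi:\Sigma\to\{1,\dots,r\}$. Such an element lies in the sets $(v_l,\sigma)$ with $\xi(\pi_{v_lw}(\sigma))=l$. All degrees are bounded in terms of $r$ and $\eta$.

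If a labeling satisfies all edges, the sets $(v,\sigma_v)$ cover every element: take $l=\xi(\sigma_w)$.

Now let the value be at most $\eta$. A choice of $xp$ sets defines lists $\Lambda_v$ on $V_1$ of average size $x$. We may assume $x\le\ln(1/\varepsilon)$. Pick a uniformly random element and put $P_l=\pi_{v_lw}(\Lambda_{v_l})$. Two given sets $P_l,P_{l'}$ intersect with probability at most $2x/M+M^2\eta$. To see this, give each $w$ the projected list of a random neighbor and take expectations in (13).

If the $P_l$ are pairwise disjoint, the element is uncovered with probability $(1-1/r)^{\sum_l|P_l|}$ over the choice of $\xi$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/r)^{rx}-r^2\big(2x/M+M^2\eta\big).$$

This is at least $e^{-x}-\varepsilon$ if $r$, then $M$, and then $1/\eta$ are chosen large enough. □

**The instance.** Since $\underline\gamma(1)=1$, we may assume $\alpha<1$. Put $\lambda=\underline\gamma(\alpha)$ and

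$$L=\frac{2(1+\alpha)}{1-\alpha},\qquad C=2+\alpha L,\qquad\kappa_0=4e^{-\lambda}.$$

Then $L\ge2$. The definition of $L$ and equation (5) give

$$2+\alpha(L+2)=L,\qquad L+\kappa_0=\lambda C.\tag{14}$$

Fix a rational $\kappa\in[\kappa_0,\kappa_0+\varepsilon]$. Given a system and a game, create one *layer* for each $v\in V_1\cup V_2$. It contains terminals $(v,u)$ for $u\in U$ and potential hubs $(v,\sigma,c)$ for $\sigma\in\Sigma$ and $c\in\mathcal C$. There are two kinds of edges.

- A *short* edge of length 1 joins $(v,u)$ and $(v,\sigma,c)$ if $u\in c$.
- A *long* edge of length $L$ joins $(v,\sigma,c)$ and $(w,\pi_{vw}(\sigma),c)$ if $vw\in E$.

Let $d$ be the shortest path distance, truncated at $L+3$. For each $vw\in E$ and $u\in U$ there is a commodity from $(v,u)$ to $(w,u)$ with demand $1/(|E||U|)$. For $l=1,2$, a hub in a layer $v\in V_l$ has fixed cost $\kappa/(2p|V_l|)$.

**Lemma 5.3** *For all $\varepsilon$ and $B$ there is an $\eta>0$ with the following property. If the system is $B$-bounded and $\varepsilon$-resistant and the game has value at most $\eta$, then*

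$$\mathrm{OPT}\ge\lambda(\kappa_0+C)-(L+8)\varepsilon.$$

**Proof:** Let a solution open $x_vp$ hubs in layer $v$. Let $x$ be the mean of the two averages of $x_v$ over $V_1$ and over $V_2$. The fixed cost is $\kappa x$. We may assume $x\le\lambda(\kappa_0+C)/\kappa_0$, since otherwise the fixed cost alone proves the claim.

Call the commodity $(vw,u)$ *lucky* if there are open hubs $(v,\sigma,c)$ and $(w,\pi_{vw}(\sigma),c)$ such that $c$ has distance at most 3 from $u$ in the incidence graph. Each $c$ is this close to at most $B^3$ elements, and $p\le|\mathcal C|\le B|U|$. For each $c$, apply (13) to the lists $\{\sigma:(v,\sigma,c)\text{ is open}\}$. Summing over $c$ shows that the fraction of lucky commodities is at most

$$\frac{B^3}{|U|}\Big(\frac{2xp}M+|\mathcal C|M^2\eta\Big)\le B^4\Big(\frac{2x}M+M^2\eta\Big).$$

Choose $M$ and then $\eta$ so that this is at most $\varepsilon$.

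Consider a commodity $(vw,u)$ that is not lucky. Let $\phi_v=1$ if no open hub is adjacent to $(v,u)$, and $\phi_v=0$ otherwise. Define $\phi_w$ in the same way. We claim that every route via open hubs $i,j$ has unit cost at least

$$L+2\phi_v+2\phi_w.\tag{15}$$

Short edges project to edges of the incidence graph, and long edges project to single vertices. So the distance from $(v,u)$ to an open hub of its own layer is at least $1+2\phi_v$. Its distance to a hub of another layer is at least $1+L$. The corresponding bounds hold for $(w,u)$.

Case (a): $i$ is in layer $v$ and $j$ is in layer $w$. Suppose that they are not adjacent. A path between them uses either three or more long edges, or one long edge and at least two short ones. Hence $d(i,j)\ge L+2$, and (14) gives (15). If they are adjacent, their common set $c$ has distance at least 5 from $u$, because the commodity is not lucky. The cost is then at least $10+\alpha L\ge L+4$.

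Case (b): exactly one of these two layer conditions holds, say that for $j$. The cost is at least $(1+L)+(1+2\phi_w)$, which implies (15).

Case (c): neither holds. The cost is at least $2+2L\ge L+4$.

By resistance, biregularity and Jensen's inequality, the mean of $\phi_v+\phi_w$ over all commodities is at least $2e^{-x}-2\varepsilon$. The bound (15) never exceeds $L+4$. The total cost is therefore at least

$$\kappa_0x+L+4e^{-x}-(L+8)\varepsilon.$$

This expression is smallest at $x=\lambda$, where (14) gives the claimed value. □

**Proof of Theorem 2.1(b):** *Hardness.* From one formula, construct a system by Lemma 5.2 and a game by Theorem 5.1, with $\eta$ as in Lemma 5.3.

If the formula is satisfiable, take a labeling that satisfies all edges and a cover by $p$ sets. Open $(v,\sigma_v,c)$ for all $v$ and all $c$ in the cover. Every commodity then has a route of unit cost at most $C$, so $\mathrm{OPT}\le\kappa_0+C+\varepsilon$. If the formula is unsatisfiable, Lemma 5.3 applies. The ratio of the two bounds tends to $\lambda$ as $\varepsilon\to0$.

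*Integrality gap.* Let $U$ consist of the $r$-subsets of $\{1,\dots,N\}$, where $r$ divides $N$. For each $c\le N$ take the set of all $u\in U$ that contain $c$, and put $p=N/r$. As $N\to\infty$, the fraction left uncovered by $xp$ sets tends to $(1-x/r)^r$, uniformly for $0\le x\le r$. Thus the system is $\varepsilon$-resistant if $r$ and then $N$ are large. It is $B$-bounded for some $B$, and we take $\eta$ from Lemma 5.3.

For the game, take a complete bipartite graph with equal sides, $\Sigma=\mathbb Z_Q$ with $Q\ge2/\eta$, and independent uniformly random shifts $\pi_{vw}$. A fixed labeling satisfies each edge independently with probability $1/Q$. By Hoeffding's inequality and a union bound over the labelings, some choice of shifts has value at most $\eta$ once the graph is large.

Set all hub variables to $1/(rQ)$. Route the commodity $(vw,u)$ uniformly over the $rQ$ pairs $(v,\sigma,c),(w,\pi_{vw}(\sigma),c)$ in which the set $c$ covers $u$. These pairs are disjoint because $\pi_{vw}$ is a bijection, so (4) holds. Hence $\mathrm{LP}_F\le\kappa_0+C+\varepsilon$. Lemma 5.3 and $\varepsilon\to0$ give $G(\alpha)\ge\lambda$. □

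## 6 Conclusions

For metric instances with $\alpha\ge1/\gamma^*$, the relaxation of FACET-UHL has worst-case ratio exactly $\gamma^*$. No polynomially computable lower bound has a better ratio unless P = NP. In this range one rounded set of hubs, with a single hub per route, already achieves the optimal factor. For $0<\alpha<2/\gamma^*-1$, the need to open matching pairs of hubs makes UHL strictly harder to approximate than UFL.

We have not determined the gap or the threshold for $0<\alpha<1/\gamma^*$. Our upper bound uses only the classical constraints (2), so it holds for both formulations. The facets (4) say in addition that the first and second hubs of two-hub routes draw on disjoint parts of the hub variables. A version of Theorem 3.1 that controls both ends of a commodity jointly could use this to narrow the remaining interval.

## References

[Arora et al., 1998] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555.

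[Benedito and Pedrosa, 2019] Benedito, M. P. L. and Pedrosa, L. L. C. (2019). Approximation algorithms for median hub location problems. *Journal of Combinatorial Optimization*, 38:375–401.

[Byrka et al., 2026] Byrka, J., Guo, Y., Hu, Y., Li, S., Wan, C., and Wang, Z. (2026). $k$-Clustering via iterative randomized rounding. arXiv:2604.06046.

[Campbell, 1994] Campbell, J. F. (1994). Integer programming formulations of discrete hub location problems. *European Journal of Operational Research*, 72:387–405.

[Contreras et al., 2011] Contreras, I., Cordeau, J.-F., and Laporte, G. (2011). Benders decomposition for large-scale uncapacitated hub location. *Operations Research*, 59:1477–1490.

[Feige, 1998] Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652.

[Guha and Khuller, 1999] Guha, S. and Khuller, S. (1999). Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31:228–248.

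[Hajiaghayi et al., 2026] Hajiaghayi, M., Mahdian, M., and Mirrokni, V. (2026). Metric facility location at the approximation threshold. arXiv:2611.35229.

[Hamacher et al., 2000] Hamacher, H. W., Labbé, M., Nickel, S., and Sonneborn, T. (2000). Polyhedral properties of the uncapacitated multiple allocation hub location problem. Technical report, ITWM, Kaiserslautern.

[Jost, 2023] Jost, N. (2023). An approximation algorithm for multi allocation hub location problems. arXiv:2307.07433.

[Kortsarz, 2001] Kortsarz, G. (2001). On the hardness of approximating spanners. *Algorithmica*, 30:432–450.

[Li, 2013] Li, S. (2013). A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222:45–58.

[Marín et al., 2006] Marín, A., Cánovas, L., and Landete, M. (2006). New formulations for the uncapacitated multiple allocation hub location problem. *European Journal of Operational Research*, 172:274–292.

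[Mettu and Plaxton, 2003] Mettu, R. R. and Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing*, 32:816–832.

[OpenAI, 2026] OpenAI (2026). The approximation threshold for metric $k$-median. Preprint, github.com/openai/math.

[Raz, 1998] Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803.

[Skorin-Kapov et al., 1996] Skorin-Kapov, D., Skorin-Kapov, J., and O'Kelly, M. (1996). Tight linear programming relaxations of uncapacitated $p$-hub median problems. *European Journal of Operational Research*, 94:582–593.

[Vygen, 2005] Vygen, J. (2005). Approximation algorithms for facility location problems. Lecture notes, Research Institute for Discrete Mathematics, University of Bonn.
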